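\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm}
\usepackage{thm-restate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclarePairedDelimiter{\bra}{\langle}{\rvert}
\DeclarePairedDelimiter{\ket}{\lvert}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathbbm{1}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\lift}[1]{\overline{#1}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
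\newtheorem{definition}[theorem]{Definition}

\title{Commuting Macroscopic Observables at the Shadow Tomography Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Von Neumann proposed that the macroscopic observables of a quantum system can be replaced by nearby observables that commute exactly. Ogata proved this for averages over $n$ sites, in the limit $n\to\infty$ with the number $m$ of observables and the site dimension $d$ held fixed. We show that far fewer sites are needed. Any $m$ such averages are within $\eps$, in operator norm, of exactly commuting observables on the same Hilbert space once $n$ reaches either of
\[
 \bigO\Bigl(\frac{\log^2(m/\eps)}{\eps^2}\Bigr)\qquad\text{and}\qquad \bigO\Bigl(\frac{d^2+\log(1/\eps)}{\eps^2}\Bigr).
\]
The first bound holds in every dimension and allows $m=\exp(\Omega(\sqrt n))$ at constant accuracy, while $m=\exp(\bigO(n))$ is necessary. For $\eps\ge1/\mathrm{poly}(m)$, measuring the commuting observables attains the best known dimension-free sample complexity of Shadow Tomography, with no ancilla and no accumulation of damage. The second bound covers all observables at once, and its dependence on $d$ is optimal.

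The proof rounds an approximate joint measurement to an orthonormal basis, using the solution of the Kadison--Singer problem and the entropy produced by depolarizing noise.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper asks how many copies of a quantum system it takes for its averaged observables to become classical. For an observable $A$ on $\calH=\CC^d$, let $\lift A=\frac1n\sum_{i=1}^nA_i$ be its \emph{lift} to $\calH^{\otimes n}$, where $A_i$ acts as $A$ on site $i$. We write $\ind_{X\in I}$ for a spectral projector of $X$.

\begin{definition}[Classical model]\label{def:model}
Let $0\preceq A^{(1)},\dots,A^{(m)}\preceq\Id$ and $T_j=\lift A^{(j)}$. An \emph{$(\eps,\delta)$-classical model} consists of commuting Hermitian operators $B_1,\dots,B_m$ on $\calH^{\otimes n}$ such that, for every $j$,
\begin{enumerate}
\item[(i)] $\norm{B_j-T_j}\le\eps$;
\item[(ii)] $\norm{\ind_{B_j\in J}\,\ind_{T_j\in I}}\le\delta$ whenever $I,J\subseteq\mathbb R$ satisfy $|s-t|>\eps$ for all $s\in I$ and $t\in J$.
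\end{enumerate}
\end{definition}

\noindent Condition (i) is the approximation that von Neumann assumed in his foundation of quantum statistical mechanics~\cite{vN29}. Condition (ii) adds that a measurement of $B_j$ is almost never far from the value of $T_j$.

The commutators of the $T_j$ have norm $\bigO(1/n)$, but this does not imply (i), since three almost commuting matrices can be far from every commuting triple~\cite{Dav85}. Ogata~\cite{Oga13} proved that (i) can nevertheless be met when $n$ is large enough in terms of $d$, $\eps$ and the observables. Her proof gives no bound on $n$. For qubits, Herrera~\cite{Her22} obtained $n=\bigO(\eps^{-5})$.

The same lifted observables drive the Shadow Tomography protocols of Chen, O'Donnell, Pelecanos and Wright~\cite{COPW26}, which reach the rates known for classical data by measuring the $T_j$ softly and charging for the damage. There, $m$ and $d$ can be vastly larger than $n$. Their result suggests asking whether, even in that regime, the $T_j$ are a small perturbation of a classical family. We show that for any fixed list they are. Below, $C$ denotes a sufficiently large absolute constant.

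\begin{restatable}{theorem}{mainm}\label{thm:m}
Let $0<\eps,\delta\le1/2$. Any $m$ observables, in any finite dimension, have an $(\eps,\delta)$-classical model on $n$ sites whenever
\[
 n\ge C\,\frac{\log(m/\eps)\,\log(m/(\eps\delta))}{\eps^2}.
\]
\end{restatable}

\begin{restatable}{theorem}{maind}\label{thm:d}
Let $0<\eps\le1/2$ and $n\ge C(d^2+\log(1/\eps))/\eps^2$. There is an orthonormal basis of $(\CC^d)^{\otimes n}$ such that, for every $0\preceq A\preceq\Id$, the off-diagonal part of $\lift A$ in this basis has operator norm at most $\eps$.
\end{restatable}

\noindent The first bound is tight up to one logarithm, and the second is tight in $d$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\eps_0>0$ for which the following hold.
\begin{enumerate}
\item[(a)] If $\eps\le\eps_0$ and $m\ge\eps^{-3}$, there are $m$ observables for which condition (i) requires $n=\Omega(\log(m)/\eps^2)$.
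\item[(b)] If $d\ge2$, a basis as in Theorem~\ref{thm:d} with $\eps=\eps_0$ requires $n=\Omega(d^2)$.
\end{enumerate}
\end{theorem}

For example, let each site hold $N$ qubits and fix a small $\eps$. The lifts of all $4^N$ Pauli operators are nearly diagonal in one basis at $n=\bigO(N^2)$. The same holds at $n=\widetilde{\bigO}(s^2)$ for all tests built from $s\ge N$ gates of a finite gate set. For all observables, the threshold is $n=\Theta(4^N)$.

A classical model also solves Shadow Tomography. By (ii) and Hoeffding's inequality, measuring $B_j$ on $\rho^{\otimes n}$ misses $\Tr(A^{(j)}\rho)$ by more than $2\eps$ with probability at most $2\delta^2+4e^{-2n\eps^2}$. The $B_j$ commute, so the ordinary union bound applies. For $\eps\ge1/\mathrm{poly}(m)$ this recovers the best known dimension-free rate~\cite{JHL26,GPSTW26}. Moreover, the $B_j$ may be measured in any adaptive order, any number of times, by parties who never communicate. All of them read coordinates of a single classical random vector.

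Our theorems are existence statements and give no efficient circuit. The list of possible observables must be fixed in advance, so they do not improve the rates of~\cite{COPW26} for unrestricted online queries. The gap between $\log m$ and $\log^2m$ remains open, as does the optimal dependence on $\eps$ in Theorem~\ref{thm:d}.

\subsection{Related work}

\paragraph{Almost commuting matrices.} Two almost commuting Hermitian matrices are close to a commuting pair~\cite{Lin97}. The sharp form due to Kachkovskiy and Safarov~\cite{KS16} gives (i) with $n=\bigO(\eps^{-2})$ when $m=2$. For larger $m$, Hastings~\cite{Has09} constructed an approximate joint measurement that is not projective. The closest predecessor of our theorems is Ogata's~\cite{Oga13}, from which we take the idea that regions of higher entropy have room to absorb regions of lower entropy. Our final step is a finite Eilenberg swindle, in the spirit of Davidson's absorption theorem~\cite{Dav85}.

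\paragraph{Shadow Tomography.} The problem is due to Aaronson~\cite{Aar18}. After the online bounds of~\cite{COPW26}, Jeronimo, Huang and Liu~\cite{JHL26} and Grewal, Pelecanos, Spilecki, Tang and Wright~\cite{GPSTW26} obtained the offline bound $\bigO(\log(m)\log(m/\delta)/\eps^2)$. Li~\cite{Li26} gave a polynomial-time algorithm with more logarithms. These bounds concern general measurements on independent copies, whereas an operator norm bound must hold on every entangled input. Our Lemma~\ref{lem:double} builds on the combination of minimax and the chain rule in~\cite[Appendix A]{COPW26}. The channel it uses is a relative of the recovery and pretty good measurements in~\cite{JHL26,GPSTW26}.

\paragraph{Kadison--Singer.} We use the theorems of Marcus, Spielman and Srivastava~\cite{MSS15} and of Kyng, Luh and Song~\cite{KLS20} in place of matrix concentration, which would introduce a dependence on $d$. To select nearly orthonormal vectors we pass to a complementary Gram matrix, following Bownik and Londner~\cite{BL19}.

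\section{Technical overview}

Both upper bounds come from one rounding theorem. It turns a measurement that predicts the averages on unmeasured sites into a classical model.

\subsection{Basic terminology}

\paragraph{Normalization.} Scalar shifts do not affect the problem, so in Sections~\ref{sec:round}--\ref{sec:d} we subtract $\Tr(A^{(j)})/d$ from $A^{(j)}$. Each observable is then traceless, with spectrum in an interval of length one inside $[-1,1]$. For a set $S$ of sites, $T_j^S$ is the average of $A^{(j)}$ over $S$. Norms of operators are operator norms, and logarithms are natural unless marked.

\paragraph{Symmetric states.} A state is \emph{symmetric} if it is invariant under permutations of the sites. Measuring $A^{(j)}$ on every site of such a state gives a string that is uniformly ordered, conditional on its multiset of values. We use Hoeffding's inequality~\cite{Hoe63} both for independent variables and for sampling without replacement: a mean of $k$ values in an interval of length one exceeds its expectation by $t$ or more with probability at most $e^{-2kt^2}$.

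\subsection{From a measurement to a basis}

We first refine the predicting measurement into an overcomplete family of approximate joint eigenvectors. Each vector carries a \emph{label} in $[-1,1]^m$ that lists its approximate eigenvalues. This embeds $\calH^{\otimes n}$ into a larger space $\calK$ on which the labels act as commuting operators. Sparsification makes the family only $\mathrm{poly}(m/(\eps\delta))$ times overcomplete.

Next we build an embedding in the opposite direction. Depolarizing noise moves a label toward zero. If some coordinate shrinks by a few multiples of $\eps$, the reverse move has probability at most $e^{-2n\eps^2}$. The noisy vectors therefore spread over a space that is larger by a factor of $e^{2n\eps^2}$. Once $n\eps^2\gg\log(m/(\eps\delta))$, there is room in $\calH^{\otimes n}$ for $1/\eps$ orthogonal copies of the part of $\calK$ with large labels, where the labels of the copies are scaled by $\eps,2\eps,\dots,1$.

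These copies form a classical ladder. Apart from vectors with labels near zero, everything outside the ladder embeds into its top rung. We move it there and push the displaced subspace down one rung at a time. Each vector moves only once, so the errors do not add up.

\subsection{Predicting many observables}

To measure $M$ observables jointly, it is enough to turn a few sites into $M$ sites with nearly the same averages. We construct a channel from $3t$ sites to $6t$ sites that preserves $M$ given averages, up to transposition, with error $\bigO(\sqrt{\log(M)/t})$. Under repeated doubling these errors form a geometric series. Applying this to threshold tests and taking majority votes gives the measurement needed for Theorem~\ref{thm:m}. For Theorem~\ref{thm:d} we use full state tomography.

\section{Rounding measurements to bases}\label{sec:round}

\begin{definition}[Predictor]
An \emph{$(\alpha,\eta)$-predictor on $k$ sites} is a POVM $(F_x)$ on $\calH^{\otimes k}$, with finitely many outcomes $x\in[-1,1]^m$, that has the following property. For every $k'\ge k$, every symmetric state $\omega$ on $k+k'$ sites, and every $j$,
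\[
 \sum_x\Tr\Bigl[\omega\,\bigl(F_x\otimes\ind_{|T_j^S-x_j|>\alpha}\bigr)\Bigr]\le\eta,
\]
where $S$ is the set of the $k'$ held-out sites.
\end{definition}

\begin{theorem}[Rounding]\label{thm:round}
Let $L=1/\eps$ be a positive integer, let $0<\gamma\le\eps/(100m)$, and let $\Gamma\ge1$. Suppose that an $(\alpha,\gamma^9)$-predictor on $k$ sites exists for all $\alpha\in[\eps/8,1]$ and $k\ge\Gamma/\alpha^2$. If
\[
 n\ge C\,\frac{\Gamma+\log(1/\gamma)}{\eps^2},
\]
then there is an $(\bigO(\eps),\bigO(\sqrt m\,\gamma))$-classical model on $n$ sites.
\end{theorem}

\noindent These hypotheses are in force throughout the section. We use two results about sums of rank-one matrices.

\begin{theorem}[\cite{MSS15}]\label{thm:mss}
Let $z_i$ be finitely many independent, finitely supported random vectors with $\sum_i\EE z_iz_i^\dagger\preceq a\Id$ and $\EE\norm{z_i}^2\le b$. With positive probability, $\norm{\sum_iz_iz_i^\dagger}\le(\sqrt a+\sqrt b)^2$.
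\end{theorem}

\noindent The original statement assumes $\sum_i\EE z_iz_i^\dagger=\Id$. This form follows by rescaling and adding short deterministic vectors.

\begin{theorem}[\cite{KLS20}]\label{thm:kls}
Let $z_i$ be finitely many fixed vectors, and let $\xi_i$ be independent, finitely supported real random variables. With positive probability,
\[
 \norm[\Big]{\sum_i(\xi_i-\EE\xi_i)z_iz_i^\dagger}\le4\,\norm[\Big]{\sum_i\mathrm{Var}[\xi_i]\,(z_iz_i^\dagger)^2}^{1/2}.
\]
\end{theorem}

\noindent We will also use that the norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks.

\subsection{Local maps}

A \emph{labelled space} is a finite-dimensional Hilbert space equipped with $m$ Hermitian contractions. It is \emph{classical} if they commute. A classical space is specified by an orthonormal basis and a label in $[-1,1]^m$ for each basis vector. The space $\calH^{\otimes n}$ is always equipped with $T_1,\dots,T_m$.

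\begin{definition}[Locality]
Let $X$ map a space equipped with $(D_j)$ to a space equipped with $(D'_j)$. We call $X$ \emph{$a$-banded in coordinate $j$} if $\ind_{D'_j=t}X\ind_{D_j=s}=0$ whenever $|s-t|>a$. We call $X$ \emph{$(a,b)$-local} if, for every $j$, it is within norm $b$ of a map that is $a$-banded in coordinate $j$.
\end{definition}

\noindent The banded approximation may depend on $j$. Adjoints preserve locality. If two contractions are $(a,b)$-local and $(a',b')$-local, then their product is $(a+a',b+b'+bb')$-local and their sum is $(\max(a,a'),b+b')$-local.

\begin{lemma}\label{lem:unitary}
If there is an $(a,b)$-local unitary $\Theta$ from a classical space onto $\calH^{\otimes n}$, then there is an $(a+ab+2b,\,b)$-classical model.
\end{lemma}

\begin{proof}
Let $(D_j)$ be the operators on the classical space, and set $B_j=\Theta D_j\Theta^\dagger$. Fix $j$ and an $a$-banded $X$ with $\norm{X-\Theta}\le b$. Condition (ii) follows from $\ind_{T_j\in I}X\ind_{D_j\in J}=0$.

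For (i) we use the standard proof of Bernstein's inequality. The triangle wave of period $4a$ that equals $t$ on $[-a,a]$ is
\[
 \frac{8a}{\pi^2}\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2}\sin\frac{(2k+1)\pi t}{2a}=\sum_\nu c_\nu e^{i\nu t},\qquad\sum_\nu|c_\nu|=a.
\]
Since $X$ is banded, $T_jX-XD_j=\sum_\nu c_\nu e^{i\nu T_j}Xe^{-i\nu D_j}$, which has norm at most $a(1+b)$. Replacing $X$ by $\Theta$ adds at most $2b$.
\end{proof}

\subsection{A frame of approximate eigenvectors}

The eigenvectors of a predictor's effects need not be approximate eigenvectors of the $T_j$. We enforce this property by filtering each block of sites with a prediction made from a smaller block.

\begin{lemma}\label{lem:frame}
There are finitely many vectors $f_i\in\calH^{\otimes n}$, labels $x_i\in(\eps\mathbb Z\cap[-1,1])^m$, and error vectors $e_{ij}$ such that:
\begin{enumerate}
\item[(a)] $(1-\gamma)\Id\preceq\sum_if_if_i^\dagger\preceq\Id$;
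\item[(b)] $f_i-e_{ij}$ lies in the range of $\ind_{|T_j-x_{ij}|\le\eps}$ for all $i,j$;
\item[(c)] $\norm{e_{ij}}\le\gamma\norm{f_i}$ for all $i,j$, and $\sum_ie_{ij}e_{ij}^\dagger\preceq\gamma^2\Id$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $r=\lceil\log_2(16/\eps)\rceil\le1/\gamma$ and $\zeta=\gamma/r$. Choose disjoint sets of sites $S_1,\dots,S_r$ with $|S_t|=\lfloor n/2^t\rfloor$. For $2\le t\le r$, let $\alpha_t=2^{t/2}\eps/16$. Then $\alpha_t\in[\eps/8,1]$ and $|S_t|\ge\Gamma/\alpha_t^2$, so there is an $(\alpha_t,\gamma^9)$-predictor $(F^t_x)$ on $S_t$. For each of its outcomes, define projectors on $S_{t-1}$ by
\[
 Q^t_{j,x}=\ind_{|T_j^{S_{t-1}}-x_j|>\alpha_t},\qquad \Pi^t_x=\ind_{\sum_jQ^t_{j,x}\le\zeta^2}.
\]
They satisfy
\begin{equation}\label{eq:filter}
 \norm{Q^t_{j,x}\Pi^t_x}\le\zeta,\qquad \Id-\Pi^t_x\preceq\zeta^{-2}\sum_jQ^t_{j,x}.
\end{equation}

Let $V_t=\sum_x\ket x\otimes\sqrt{F^t_x}$ be the isometry that measures $S_t$ and records the outcome in a new register. Let $\Pi_t$ and $Q_{j,t}$ apply $\Pi^t_x$ and $Q^t_{j,x}$, controlled on that register. Consider the contraction
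\[
 M=\Pi_2V_2\,\Pi_3V_3\cdots\Pi_rV_r=\sum_{\vec x}\ket{\vec x}\otimes M_{\vec x},\qquad
 M_{\vec x}=\Bigl(\prod_t\sqrt{F^t_{x^t}}\Bigr)\Bigl(\prod_t\Pi^t_{x^t}\Bigr),
\]
where $\vec x=(x^2,\dots,x^r)$. Our index is $i=(\pi,\vec x,s)$, where $\pi$ ranges over the unitaries that permute the sites and $\ket s$ ranges over an orthonormal basis. Define
\[
 f_i=\frac{\pi M_{\vec x}^\dagger\ket s}{\sqrt{n!}},\qquad
 e_{ij}=\frac{\pi(\Id-G_{j,\vec x})M_{\vec x}^\dagger\ket s}{\sqrt{n!}},\qquad
 G_{j,\vec x}=\prod_t(\Id-Q^t_{j,x^t}).
\]
The label $x_i$ is $\sum_{t=2}^r(|S_{t-1}|/n)\,x^t$, with each coordinate rounded to the nearest multiple of $\eps$.

To prove (a), let $\omega$ be symmetric and remove the filters from $M$ one at a time, beginning with $\Pi_r$. Removing $\Pi_t$ changes $M\sqrt\omega$, in Hilbert--Schmidt norm, by at most
\[
 \Bigl(\sum_x\Tr\bigl[\omega\,(F^t_x\otimes(\Id-\Pi^t_x))\bigr]\Bigr)^{1/2}\le\frac{\sqrt{m\gamma^9}}{\zeta}.
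\]
Here we used~\eqref{eq:filter} and the predictor guarantee with $S_{t-1}$ held out. The total change is at most $r^2\sqrt m\,\gamma^{7/2}\le\gamma/2$. Without filters the map is an isometry, so $\Tr(\omega M^\dagger M)\ge1-\gamma$. The operator $\sum_if_if_i^\dagger$ is the average of $\pi M^\dagger M\pi^\dagger$. Its expectation in any state equals that of $M^\dagger M$ in the symmetrized state, which proves (a).

For (b), work in a product eigenbasis of $A^{(j)}$. On the range of $G_{j,\vec x}$, the mean over $S_{t-1}$ is within $\alpha_t$ of $x^t_j$. At most $2^{1-r}n+r$ sites lie outside $S_1\cup\dots\cup S_{r-1}$. Hence the overall mean differs from $x_{ij}$ by at most
\[
 \sum_{t\ge2}2^{1-t}\alpha_t+\Bigl(2^{1-r}+\frac rn\Bigr)+\frac\eps2\le\frac\eps4+\frac\eps4+\frac\eps2=\eps.
\]
Applying $\pi$ preserves this conclusion, because $\pi$ commutes with $T_j$.

For (c), note that $M_{\vec x}^\dagger\ket s$ lies in the range of every $\Pi^t_{x^t}$. Thus~\eqref{eq:filter} gives $\norm{e_{ij}}\le r\zeta\norm{f_i}=\gamma\norm{f_i}$. Finally, let $M'=\sum_{\vec x}\ket{\vec x}\otimes M_{\vec x}G_{j,\vec x}$. This is $M$ with each $\Pi_t$ replaced by $\Pi_t(\Id-Q_{j,t})$, so $\norm{M-M'}\le r\zeta=\gamma$. The operator $\sum_ie_{ij}e_{ij}^\dagger$ is the average of $\pi(M-M')^\dagger(M-M')\pi^\dagger$, and is therefore at most $\gamma^2\Id$.
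\end{proof}

\subsection{Sparsifying the frame}

\begin{lemma}\label{lem:cover}
There are finitely many unit vectors $v_i\in\calH^{\otimes n}$, with labels $x_i\in(\eps\mathbb Z\cap[-1,1])^m$, such that
\begin{equation}\label{eq:cover}
 \sum_iv_iv_i^\dagger\preceq2\gamma^{-4}\Id,\qquad\norm{\ind_{|T_j-x_{ij}|>\eps}\,v_i}\le\gamma\quad\text{for all }i,j.
\end{equation}
Moreover, let $\calK$ be the classical space with one basis vector $\ket i$ of label $x_i$ for each $i$. Then there is an $(\eps,5\gamma)$-local isometry $V:\calH^{\otimes n}\to\calK$.
\end{lemma}

\begin{proof}
Take the frame of Lemma~\ref{lem:frame} and discard its zero vectors. Replacing $f_i$ and its errors by $q$ copies scaled by $q^{-1/2}$ preserves that lemma, so we may assume $\norm{f_i}^2\le\gamma^4$. Stack each vector with its errors:
\[
 z_i=f_i\oplus e_{i1}\oplus\dots\oplus e_{im}.
\]
Since $m\gamma^2\le1$, we have $\norm{z_i}^2\le2\norm{f_i}^2$ and $\norm{\sum_iz_iz_i^\dagger}\le2$.

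Let $\xi_i$ equal $\gamma^4/\norm{f_i}^2$ with probability $\norm{f_i}^2/\gamma^4$, and zero otherwise. Then $\EE\xi_i=1$ and $\mathrm{Var}[\xi_i]\norm{z_i}^2\le2\gamma^4$. By Theorem~\ref{thm:kls}, some outcome satisfies
\begin{equation}\label{eq:sparse}
 \norm[\Big]{\sum_i(\xi_i-1)z_iz_i^\dagger}\le8\gamma^2.
\end{equation}
Keep the indices with $\xi_i\ne0$, and set $v_i=f_i/\norm{f_i}$ and $X=\gamma^2\sum_iv_i\bra i$. The first diagonal block of~\eqref{eq:sparse} gives $\norm{XX^\dagger-\Id}\le\gamma+8\gamma^2\le2\gamma$. Together with Lemma~\ref{lem:frame}(b,c), this proves~\eqref{eq:cover}.

The remaining diagonal blocks give $\norm{\sum_i\sqrt{\xi_i}\,e_{ij}\bra i}\le3\gamma$. Subtracting this map from $X$ leaves a map that is $\eps$-banded in coordinate $j$. So $X$ is $(\eps,3\gamma)$-local, and the isometry $V=X^\dagger(XX^\dagger)^{-1/2}$ is within $2\gamma$ of $X^\dagger$.
\end{proof}

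\subsection{Packing the large labels}

Call $i$ \emph{large} if $\norm{x_i}_\infty>4\eps$, and let $\calK_1\subseteq\calK$ be the span of the large indices. The \emph{ladder} is the classical space $\calK_1\otimes\CC^L$, in which $\ket i\otimes\ket\ell$ has label $\ell\eps x_i$ for $1\le\ell\le L$.

\begin{lemma}\label{lem:pack}
There is a $(6\eps,\bigO(\sqrt m\,\gamma))$-local isometry $W:\calK_1\otimes\CC^L\to\calH^{\otimes n}$.
\end{lemma}

\begin{proof}
Call a pair $(i,\ell)$ with $i$ large a \emph{slot}. We construct a random approximate eigenvector for each slot, and then select nearly orthonormal outcomes.

\paragraph{Step 1: A random vector for each slot.} Fix a slot, and put $y=\ell\eps x_i$ and $h=\norm{x_i}_\infty$. Choose a coordinate $j_*$ with $|x_{ij_*}|=h$, and define
\[
 Y=\mathrm{sign}(x_{ij_*})\,T_{j_*},\qquad\theta=\min\Bigl(\ell\eps,\,1-\frac{4\eps}h\Bigr),\qquad
 \Pi_{\rm in}=\ind_{Y\ge h-\eps},\qquad\Pi_{\rm out}=\ind_{Y\le h-2\eps}.
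\]
Then $\norm{\theta x_i-y}_\infty\le4\eps$ and $\theta h\le h-4\eps$.

Let $U$ be a random product unitary whose factors are independent. Each factor is $\Id$ with probability $\theta$, and otherwise a uniformly random Weyl (generalized Pauli) operator. Averaging conjugation by $U$, or by $U^\dagger$, gives the $n$-fold depolarizing channel $\mathcal N_\theta$. On operators diagonal in a product eigenbasis of $A^{(j)}$, this channel keeps each symbol with probability $\theta$ and otherwise resamples it uniformly. Since $A^{(j)}$ is traceless, a string of mean $a$ becomes a string of independent symbols with expected mean $\theta a$. Hoeffding's inequality and~\eqref{eq:cover} give
\begin{align}
 \EE\norm{\ind_{|T_j-\theta x_{ij}|>2\eps}\,Uv_i}^2&\le\gamma^2+2e^{-2n\eps^2}\le2\gamma^2\quad\text{for all }j,\label{eq:forward}\\
 \Pi_{\rm out}\,\mathcal N_\theta(\Pi_{\rm in})\,\Pi_{\rm out}&\preceq e^{-2n\eps^2}\Id.\label{eq:reverse}
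\end{align}
For~\eqref{eq:reverse}, note that $a\le h-2\eps$ implies $\theta a\le h-2\eps$, since $h-2\eps>0$.

Set $u^\circ=\Pi_{\rm out}U\Pi_{\rm in}v_i$ and $Q_j=\ind_{|T_j-y_j|>6\eps}$. By~\eqref{eq:cover} we have $\norm{(\Id-\Pi_{\rm in})v_i}\le\gamma$. By~\eqref{eq:forward} with $j=j_*$ we have $\EE\norm{(\Id-\Pi_{\rm out})Uv_i}^2\le2\gamma^2$. Hence $\EE\norm{u^\circ-Uv_i}^2\le3\gamma^2$, and another use of~\eqref{eq:forward} gives
\[
 \EE\norm{Q_ju^\circ}^2\le(\sqrt2+\sqrt3)^2\gamma^2\le10\gamma^2.
\]
By Markov's inequality, $\norm{u^\circ}^2\ge1/2$ with probability at least $1/2$. Let $u$ be $u^\circ/\norm{u^\circ}$ conditioned on this event. Then $\EE uu^\dagger\preceq4\,\EE u^\circ(u^\circ)^\dagger$, and so $\EE\norm{Q_ju}^2\le40\gamma^2$.

\paragraph{Step 2: The vectors are thinly spread.} Group the slots by $j_*$, the sign of $x_{ij_*}$, $h$ and $\ell$. There are at most $2mL^2$ groups, and $\theta,\Pi_{\rm in},\Pi_{\rm out}$ are constant within each. By~\eqref{eq:cover} and~\eqref{eq:reverse}, the sum of $\EE u^\circ(u^\circ)^\dagger$ over one group is
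\[
 \Pi_{\rm out}\,\mathcal N_\theta\Bigl(\Pi_{\rm in}\sum_iv_iv_i^\dagger\,\Pi_{\rm in}\Bigr)\Pi_{\rm out}\preceq2\gamma^{-4}e^{-2n\eps^2}\Id.
\]
Thus $\sum_{\rm slots}\EE uu^\dagger\preceq\beta\Id$, where $\beta=16mL^2\gamma^{-4}e^{-2n\eps^2}$. The projector $Q_j$ depends on the slot only through $y_j$, which takes at most $3L^2$ values. It follows that $\sum_{\rm slots}\EE\,Q_juu^\dagger Q_j\preceq3L^2\beta\Id$. The stacked vectors $z=u\oplus Q_1u\oplus\dots\oplus Q_mu$ therefore satisfy
\[
 \EE\norm z^2\le1+40m\gamma^2,\qquad\sum_{\rm slots}\EE zz^\dagger\preceq(1+3mL^2)\beta\,\Id.
\]

\paragraph{Step 3: Selection.} Put $\kappa=100m\gamma^2$ and $N=\lceil1/\kappa\rceil$, and take $N$ independent candidates for every slot. Each of $m,L,N$ is at most $\gamma^{-2}$, so our assumption on $n$ ensures that $N(1+3mL^2)\beta\le\gamma^4$. Theorem~\ref{thm:mss} gives an outcome with
\[
 \norm[\Big]{\sum zz^\dagger}\le\bigl(\gamma^2+\sqrt{1+40m\gamma^2}\bigr)^2\le1+\kappa.
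\]
Let $G$ be the Gram matrix of all the candidates $u$, and let $G_j$ be that of their tails $Q_ju$. The Gram matrix of the $z$'s is $G+\sum_jG_j$, so
\[
 0\preceq\sum_jG_j\preceq H,\qquad\text{where }H=(1+\kappa)\Id-G.
\]
The matrix $H$ has diagonal entries $\kappa$ and norm at most $2$. It is therefore the Gram matrix of vectors $w$, one per candidate, with $\norm w^2=\kappa$ and $\sum ww^\dagger\preceq2\Id$.

Choose one candidate per slot, uniformly and independently, and apply Theorem~\ref{thm:mss} to the chosen $w$'s. For some choice, the corresponding principal submatrix of $H$ has norm at most $(\sqrt{2/N}+\sqrt\kappa)^2\le6\kappa$. On the chosen indices we then have $\norm{G-\Id}\le5\kappa$ and $\norm{G_j}\le6\kappa$.

Let $X$ send $\ket i\otimes\ket\ell$ to the vector $u$ chosen for that slot. Subtracting the tails shows that $X$ is $(6\eps,\sqrt{6\kappa})$-local. The isometry $W=X(X^\dagger X)^{-1/2}$ is within $5\kappa$ of $X$.
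\end{proof}

\subsection{Shifting along the ladder: Proof of Theorem~\ref{thm:round}}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Put $\delta_0=\sqrt m\,\gamma\le\eps$. In this proof, ``local'' means $(\bigO(\eps),\bigO(\delta_0))$-local. We take only a bounded number of sums and products, so all constants are absolute. Let $(D_j)$ be the label operators of $\calK$, and let $Q$ project onto $\calK_1$. With $V$ and $W$ from Lemmas~\ref{lem:cover} and~\ref{lem:pack}, set
\[
 P=V(\Id-WW^\dagger)V^\dagger,\qquad E=P(\Id-Q)P.
\]
Then $P$ is a local projector on $\calK$, and $V^\dagger$ maps $\ran P$ isometrically onto $(\ran W)^\perp$.

Call an operator $X$ on $\calK$ \emph{confined} if $\norm{\ind_{|D_j|>c\eps}X}=\bigO(\delta_0)$ for all $j$, where $c$ is an absolute constant. A Hermitian confined operator is local, because it is within $\bigO(\delta_0)$ of its compression to $|D_j|\le c\eps$. The labels outside $\calK_1$ have all coordinates in $[-4\eps,4\eps]$ and $P$ is local, so $E$ is confined. Hence $g(E)$ is confined and local for every real function $g$ with $|g(t)|\le2t$ on $[0,1]$. We apply this to
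\[
 Z=\ind_{E>1/2}\qquad\text{and to}\qquad g(t)=\begin{cases}(1-t)^{-1/2}-1,&t\le1/2,\\-1,&t>1/2.\end{cases}
\]
The map $J=Q(P+g(E))$ is local. Since $PQP=P-E$, we have $J^\dagger J=P-Z$. Thus $J$ is a partial isometry, and $R=JJ^\dagger$ is a local projector with range inside $\calK_1$. We obtain the orthogonal decomposition
\begin{equation}\label{eq:decomp}
 \calH^{\otimes n}=\ran W\ \oplus\ V^\dagger J^\dagger(\ran R)\ \oplus\ V^\dagger(\ran Z).
\end{equation}

Form the classical space $(\calK_1\otimes\CC^L)\oplus\ran R\oplus\ran Z$, giving the last two summands the label $0$. Define $\Theta$ on it by
\begin{align*}
 \phi\otimes\ket\ell&\longmapsto W\bigl((Q-R)\phi\otimes\ket\ell+R\phi\otimes\ket{\ell+1}\bigr)\qquad(\ell<L),\\
 \phi\otimes\ket L&\longmapsto W\bigl((Q-R)\phi\otimes\ket L\bigr)+V^\dagger J^\dagger\phi,\\
 \phi\in\ran R&\longmapsto W(\phi\otimes\ket1),\\
 \phi\in\ran Z&\longmapsto V^\dagger\phi.
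\end{align*}
In this direction the copies of $\ran R$ move up the ladder. The extra copy fills the bottom rung, and the top copy fills the second summand of~\eqref{eq:decomp}. Hence $\Theta$ is unitary.

It remains to check that $\Theta$ is local. Let $S=\sum_{\ell<L}\ket{\ell+1}\bra\ell$, and let $R_j$ be an $\bigO(\eps)$-banded approximation of $R$ in coordinate $j$, compressed to $\calK_1$. Then $R_j\otimes S$ is $\bigO(\eps)$-banded on the ladder, because
\[
 |(\ell+1)\eps x'-\ell\eps x|\le|x'-x|+\eps\qquad\text{for }x,x'\in[-1,1].
\]
Its error is $\norm{(R-R_j)\otimes S}=\bigO(\delta_0)$, with no factor of $L$. So $R\otimes S$ is local, and so is $(Q-R)\otimes\Id$ by the same argument. The top rung carries the original labels of $\calK_1$, so $V^\dagger J^\dagger$ is local on it. The bottom rung has labels in $[-\eps,\eps]^m$, which makes the third line local. The fourth line is local because $Z$ is confined.

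Thus $\Theta$ is a sum of five local maps, and Lemma~\ref{lem:unitary} completes the proof.
\end{proof}

\section{Polylogarithmic-in-\texorpdfstring{$m$}{m} rate}\label{sec:m}

We now supply the predictors needed for our first theorem.

\mainm*

\subsection{Description of the predictor}

An \emph{effect} is an operator $0\preceq E\preceq\Id$. In the next two lemmas, a bar denotes the average over all tensor factors of the space in question, and transposes are taken in a fixed product basis.

\begin{lemma}[Doubling]\label{lem:double}
Let $E_1,\dots,E_M$ be effects on a finite-dimensional space $\calG$. For every integer $t\ge1$ there is a channel $\Lambda$ from $\calG^{\otimes3t}$ to $\calG^{\otimes6t}$ such that
\[
 \norm[\big]{\Lambda^\dagger\bigl(\lift{E_j^{\mathsf T}}\bigr)-\lift{E_j}}\le\sqrt{\frac{\log(2M)}{2t}}\qquad\text{for all }j.
\]
\end{lemma}

\noindent The proof is in Section~\ref{sec:double}. Iterating the lemma gives a joint measurement.

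\begin{lemma}\label{lem:joint}
For some $k_0=\bigO(\log(2M))$ there is a POVM on $\calG^{\otimes k_0}$, with outcomes in $\{0,1\}^M$, such that the effect $F_j$ of the event ``bit $j$ is $1$'' satisfies $\norm{F_j-\lift{E_j}}\le1/32$ for all $j$.
\end{lemma}

\begin{proof}
Take $k_0=3t$ and apply Lemma~\ref{lem:double} with parameters $t,2t,4t,\dots$, alternating between the effects and their transposes. Stop after an even number of steps, once there are at least $M$ factors. Permute the factors uniformly at random, and measure $(E_j,\Id-E_j)$ on factor $j$. Adjoints of channels are contractions in operator norm, so the total error is at most $\sum_{i\ge0}\sqrt{\log(2M)/(2^{i+1}t)}$. This is at most $1/32$ for a suitable $t=\bigO(\log(2M))$.
\end{proof}

Given $\alpha\in(0,1]$ and $\eta\in(0,1/2]$, set
\[
 \beta=1/\lceil3/\alpha\rceil,\qquad\calA=\beta\mathbb Z\cap[-1,1],\qquad b=2/\beta^2,\qquad R=\lceil\log_4(4|\calA|/\eta)\rceil.
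\]
A \emph{block} is a set $S$ of $b$ sites. On a block, consider the $M=m|\calA|$ effects $E_{j,a}=\ind_{T_j^S\ge a}$ with $a\in\calA$. A \emph{group} consists of $k_0$ blocks, where $k_0$ is given by Lemma~\ref{lem:joint} for these effects. The predictor acts on any $k\ge2Rk_0b$ sites as follows.
\begin{enumerate}
\item Apply the POVM of Lemma~\ref{lem:joint} to each of $2R$ disjoint groups.
\item For each $(j,a)$, vote \emph{high} if at least $R$ groups report the bit $1$, and vote \emph{low} otherwise.
\item Output as $x_j$ the largest $a\in\calA$ for which $(j,a)$ is voted high, or $-1$ if there is none.
\end{enumerate}

\subsection{Wrong votes are unlikely}

\begin{lemma}\label{lem:votes}
This measurement is an $(\alpha,\eta)$-predictor. In particular, such a predictor exists on every number of sites
\[
 k\ge C\,\frac{\log(2m/\alpha)\log(1/(\alpha\eta))}{\alpha^2}.
\]
\end{lemma}

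\begin{proof}
Fix $j$ and a symmetric state on $k+k'$ sites, where $k'\ge k$. Let $\tau$ be the average of $A^{(j)}$ over the held-out sites, which can be measured together with the predictor. Call the vote at $a$ \emph{wrong} if it is high and $\tau\le a-2\beta$, or if it is low and $\tau\ge a+2\beta$. If no vote is wrong, then $|x_j-\tau|\le3\beta\le\alpha$.

Fix $a$. Let $F_g$ be the effect that group $g$ reports $1$ for $(j,a)$, and let $\lift E_g$ be the average of $E_{j,a}$ over the blocks of that group. Inequalities between positive operators can be tensored. So the effect of a wrong high vote is at most
\[
 \sum_{|G|=R}\ \bigotimes_{g\in G}F_g\otimes\ind_{\tau\le a-2\beta}\ \preceq\ \sum_{|G|=R}\ \bigotimes_{g\in G}\Bigl(\lift E_g+\frac{\Id}{32}\Bigr)\otimes\ind_{\tau\le a-2\beta},
\]
where $G$ ranges over at most $4^R$ sets of groups. The right side is diagonal in a product eigenbasis of $A^{(j)}$, so its expectation is a classical one. Condition on the multiset of all $k+k'$ values, and let $\mu$ be their mean.

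Suppose first that $\mu\le a-\beta$. If $q$ specified blocks all have mean at least $a$, then so does their union. This has probability at most $e^{-2qb\beta^2}\le32^{-q}$. Expanding the product over $G$ bounds its expectation by $(1/32+1/32)^R$. The whole sum therefore has expectation at most $4^{-R}$.

Suppose instead that $\mu>a-\beta$. Then $\tau\le a-2\beta$ has probability at most $e^{-2k'\beta^2}\le e^{-8R}$. The whole sum has expectation at most $4^R(33/32)^Re^{-8R}\le4^{-R}$.

Wrong low votes are bounded in the same way, using $\Id-F_g\preceq\Id-\lift E_g+\Id/32$. A union bound over $\calA$ gives failure probability at most $2|\calA|\,4^{-R}\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:m}]
For a large absolute constant $C_1$, put $\eps'=1/\lceil C_1/\eps\rceil$ and $\gamma=\eps'\delta/(C_1m)$. By Lemma~\ref{lem:votes}, the hypothesis of Theorem~\ref{thm:round} holds for $\eps'$ and $\gamma$ with $\Gamma=\bigO(\log(m/\eps)\log(1/\gamma))$. The resulting model has parameters $\bigO(\eps')\le\eps$ and $\bigO(\sqrt m\,\gamma)\le\delta$.
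\end{proof}

\subsection{Error of one doubling: Proof of Lemma~\ref{lem:double}}\label{sec:double}

We use Lieb's triple matrix inequality~\cite{Lie73}. For positive definite matrices $X,Y,\sigma$, it states that
\begin{equation}\label{eq:lieb}
 \Tr e^{\log X-\log\sigma+\log Y}\le\Tr\bigl[X\,\calT_\sigma(Y)\bigr],\qquad
 \calT_\sigma(Y)=\int_0^\infty(\sigma+u)^{-1}Y(\sigma+u)^{-1}\,\mathrm du.
\end{equation}
The map $\calT_\sigma$ is completely positive and satisfies $\Tr[\sigma\calT_\sigma(Y)]=\Tr Y$.

\begin{proof}[Proof of Lemma~\ref{lem:double}]
Add the complements $\Id-E_j$ to the list, and put $a=\sqrt{\log(2M)/(2t)}$. It suffices to find a channel with $\lift{E_j}-\Lambda^\dagger(\lift{E_j^{\mathsf T}})\preceq a\Id$ for all $2M$ effects. By the minimax theorem, it is enough to show that for every ensemble $(\pi_j,\omega_j)_{j\le2M}$ of states on $3t$ factors, some channel satisfies
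\begin{equation}\label{eq:game}
 \sum_j\pi_j\Bigl(\Tr\bigl[\lift{E_j}\,\omega_j\bigr]-\Tr\bigl[\lift{E_j^{\mathsf T}}\,\Lambda(\omega_j)\bigr]\Bigr)\le a.
\end{equation}
By continuity we may assume that every $\omega_j$ has full rank. The channel can begin with a random permutation, so we may also assume that every $\omega_j$ is symmetric.

Let $\sigma=\sum_j\pi_j\omega_j$, and use a superscript $s$ for the marginal on $s$ factors. The Holevo quantities $I_s=\sum_j\pi_j\mathrm D(\omega_j^s\|\sigma^s)$ satisfy $I_0=0$ and $I_t\le\log(2M)$. Fix $s<t$ with $I_{s+1}-I_s\le\log(2M)/t$. Define a map from $s$ factors to $2t$ factors by
\[
 \Psi(Y)=\Bigl(\Tr_{1,\dots,s}\bigl[\sigma^{s+2t}\,(\calT_{\sigma^s}(Y)\otimes\Id)\bigr]\Bigr)^{\mathsf T}.
\]
This map preserves trace. To see that it is completely positive, write $\sigma^{s+2t}$ as a sum of rank-one terms $\psi\psi^\dagger$. Regard each $\psi$ as a matrix $K_\psi$ whose rows are indexed by the first $s$ factors. Then $\Psi(Y)=\sum_\psi K_\psi^\dagger\,\calT_{\sigma^s}(Y)\,K_\psi$.

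Let $\Lambda$ apply $\Psi$ to three disjoint sets of $s$ factors and discard the rest. Its output has $6t$ factors. By symmetry, the two expectations in~\eqref{eq:game} are
\[
 p_j=\Tr\bigl[E_j\,\omega_j^1\bigr]\qquad\text{and}\qquad q_j=\Tr\bigl[\sigma^{s+1}\,(\calT_{\sigma^s}(\omega_j^s)\otimes E_j)\bigr].
\]

Fix $j$. If $E_j$ is $0$ or $\Id$, then $p_j=q_j$. Otherwise, measure $(E_j,\Id-E_j)$ on the last factor of $\omega_j^{s+1}$ and of $\sigma^{s+1}$. For each outcome $z$, let $\widetilde\omega_z$ and $\widetilde\sigma_z$ be the sub-normalized states left on the first $s$ factors. They are positive definite. Put $N_z=\exp(\log\widetilde\sigma_z-\log\sigma^s+\log\omega_j^s)$. Data processing, first for the measurement and then for the trace, gives
\[
 \mathrm D(\omega_j^{s+1}\|\sigma^{s+1})-\mathrm D(\omega_j^s\|\sigma^s)
 \ge\sum_z\Tr\bigl[\widetilde\omega_z(\log\widetilde\omega_z-\log N_z)\bigr]
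 \ge\sum_z\Tr\widetilde\omega_z\,\log\frac{\Tr\widetilde\omega_z}{\Tr N_z}.
\]
The two values of $\Tr\widetilde\omega_z$ are $p_j$ and $1-p_j$. By~\eqref{eq:lieb}, the corresponding values of $\Tr N_z$ are at most $q_j$ and $1-q_j$. Pinsker's inequality therefore bounds the last sum below by $2(p_j-q_j)^2$. Averaging over $j$ gives
\[
 2\sum_j\pi_j(p_j-q_j)^2\le I_{s+1}-I_s\le\frac{\log(2M)}t,
\]
and~\eqref{eq:game} follows by Cauchy--Schwarz.
\end{proof}

\section{Rate for all observables}\label{sec:d}

Our second theorem uses the same rounding with a different predictor.

\maind*

\subsection{Tomography on symmetric states}

Pelecanos, Spilecki, Tang and Wright~\cite{PSTW25} show that $\bigO((d^2+\log(1/\eta))/\alpha^2)$ independent copies of a $d$-dimensional state suffice to estimate it to trace distance $\alpha$, with failure probability $\eta$. We transfer this to symmetric states with a variant of the postselection technique~\cite{CKR09}. Ignoring half of the sites removes the usual dependence on their number.

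\begin{lemma}\label{lem:postselect}
Let $X\succeq0$ act on $2h$ sites, and suppose that $\Tr(X\rho^{\otimes2h})\le\eta'$ for every state $\rho$. Then $\Tr[(X\otimes\Id)\omega]\le4^{d^2}\eta'$ for every symmetric state $\omega$ on $4h$ sites.
\end{lemma}

\begin{proof}
Let $N_\ell=\prod_{i=1}^{d^2-1}(\ell+i)/i$ be the dimension of the symmetric subspace of $(\CC^d\otimes\CC^d)^{\otimes\ell}$. The state $\omega$ has a purification in this subspace for $\ell=4h$. The vectors $\phi^{\otimes4h}$, weighted by $N_{4h}$ times Haar measure, resolve the identity on it. Cauchy--Schwarz for the positive operator $X$ gives
\[
 \bigl|\bra{\phi^{\otimes4h}}X\otimes\Id\ket{\psi^{\otimes4h}}\bigr|\le\eta'\,|\langle\phi|\psi\rangle|^{2h}.
\]
We have $\int|\langle\phi|\psi\rangle|^{2h}\,\mathrm d\psi=1/N_h$. By the Schur test, the compression of $X\otimes\Id$ to the symmetric subspace has norm at most $\eta'N_{4h}/N_h\le4^{d^2}\eta'$.
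\end{proof}

\begin{lemma}\label{lem:tomo}
Let $\alpha\in(0,1]$ and $\eta\in(0,1/2]$. Any finite list of observables on $\CC^d$ has an $(\alpha,\eta)$-predictor on every number of sites $k\ge C(d^2+\log(1/\eta))/\alpha^2$.
\end{lemma}

\begin{proof}
Put $h=\lfloor k/2\rfloor$ and $\eta'=4^{-d^2}\eta/2$. Run tomography on $h$ sites, with accuracy $\alpha/8$ and failure probability $\eta'/2$, to obtain $\widehat\rho$. Output $x_j=\Tr(A^{(j)}\widehat\rho)$, rounded within $\alpha/8$ to a finite grid.

Fix $j$, and let $X$ be the effect that $x_j$ differs by more than $\alpha/2$ from the average over $h$ specified held-out sites. Hoeffding's inequality gives $\Tr(X\rho^{\otimes2h})\le\eta'/2+2e^{-h\alpha^2/8}\le\eta'$. There are at least $4h$ sites in total, so by Lemma~\ref{lem:postselect} this event has probability at most $\eta/2$ in any symmetric state. The average over these $h$ sites differs from the average over all held-out sites by more than $\alpha/2$ with probability at most $2e^{-h\alpha^2/2}\le\eta/2$.
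\end{proof}

\subsection{Passing to a net: Proof of Theorem~\ref{thm:d}}

\begin{proof}[Proof of Theorem~\ref{thm:d}]
Choose a $1/2$-net $X_1,\dots,X_m$ of the operator norm unit ball of Hermitian matrices, with $m\le5^{d^2}$. Apply Theorem~\ref{thm:round} to the observables $(\Id+X_j)/2$, with $\eps'=1/\lceil C_1/\eps\rceil$ and $\gamma=\eps'/(100m)$. By Lemma~\ref{lem:tomo} we may take $\Gamma=\bigO(d^2+\log(1/\eps))$. For large enough $C_1$, every $\lift{X_j}$ is within $\eps/4$ of an operator that is diagonal in one common orthonormal basis.

Let $\Delta$ take the diagonal part in that basis. It is a contraction that fixes diagonal operators, so $\norm{\lift{X_j}-\Delta(\lift{X_j})}\le\eps/2$. The map $X\mapsto\lift X-\Delta(\lift X)$ is linear. Its norm $\nu$ on Hermitian matrices therefore satisfies $\nu\le\eps/2+\nu/2$, which gives $\nu\le\eps$.
\end{proof}

\appendix

\section{Lower bounds: Proof of Theorem~\ref{thm:lower}}

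Condition (i) controls each estimate only in mean square, so the usual lower bounds for tomography do not apply to it directly. We give separate arguments. For a unit vector $v\in\calH^{\otimes n}$, let $\rho_v$ be the average of its one-site marginals, so that $\bra v\lift A\ket v=\Tr(A\rho_v)$.

\begin{proof}[Proof of part (a)]
Let $X_1,\dots,X_m$ be pairwise anticommuting Hermitian unitaries, and let $A^{(j)}=(\Id+X_j)/2$. For real $c_j$ we have $(\sum_jc_jX_j)^2=\sum_jc_j^2\,\Id$. Hence every state $\rho$ satisfies $\sum_j\Tr(X_j\rho)^2\le1$.

Condition (i) gives commuting Hermitian $B_j$ with $\norm{B_j-\lift{X_j}}\le2\eps$. A joint eigenvector $v$ with eigenvalues $b_j$ has $|b_j-\Tr(X_j\rho_v)|\le2\eps$. So at most $\eps^{-2}$ of its eigenvalues satisfy $b_j\ge3\eps$.

By Weyl's inequality, the fraction of eigenvalues of $B_j$ that are at least $3\eps$ is no smaller than the fraction of eigenvalues of $\lift{X_j}$ that are at least $5\eps$. The latter is the probability that $n$ fair signs have mean at least $5\eps$. For $\eps\le1/10$, the standard lower bound on binomial tails makes this at least $c\,e^{-Cn\eps^2}$, for an absolute constant $c>0$. Counting pairs $(v,j)$ gives
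\[
 m\,c\,e^{-Cn\eps^2}\le\eps^{-2}.
\]
Since $m\eps^2\ge m^{1/3}\ge1/\eps_0$, we get $n=\Omega(\log(m)/\eps^2)$ when $\eps_0$ is small enough.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $\{v\}$ be the basis. For a state $\rho$, apply the hypothesis to $A=\rho/\norm\rho$ and take the expectation in $\rho^{\otimes n}$. This gives
\begin{equation}\label{eq:unbiased}
 \sum_v\bra v\rho^{\otimes n}\ket v\,\Tr(\rho\rho_v)\ge\Tr\rho^2-\eps_0\norm\rho.
\end{equation}
Let $\rho$ be the marginal of a Haar-random unit vector in $\CC^d\otimes\CC^d$. It is standard that $\EE\Tr\rho^2=2d/(d^2+1)\ge8/(5d)$, that $\EE\norm\rho=\bigO(1/d)$, and that
\[
 \sigma_n:=\EE\rho^{\otimes n}=\frac{\sum_\pi d^{\#\mathrm{cycles}(\pi)}\,\pi}{d^2(d^2+1)\cdots(d^2+n-1)}.
\]
Sorting permutations by their action on the last site gives
\[
 \sigma_{n+1}=\frac{(\sigma_n\otimes\Id)\bigl(d+\sum_{i\le n}\mathrm{SWAP}_{i,n+1}\bigr)}{d^2+n},
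 \qquad\text{and so}\qquad
 \EE\bigl[\rho^{\otimes n}\Tr(\rho\tau)\bigr]=\frac{\sigma_n(d+n\lift\tau)}{d^2+n}
\]
for every state $\tau$.

Let $\Pi_\lambda$ be the Schur--Weyl projectors, and put $\Lambda=\sum_\lambda\lambda_1\Pi_\lambda$. The operator $\sigma_n$ is a nonnegative combination of the $\Pi_\lambda$, which commute with $\lift\tau$. On the representation of highest weight $\lambda$, the largest eigenvalue of $n\lift\tau$ is $\lambda_1$ when $\tau$ is pure. By linearity, $\sigma_n\,n\lift\tau\preceq\sigma_n\Lambda$ for every state $\tau$. The expectation of the left side of~\eqref{eq:unbiased} is therefore at most $(d+\Tr(\sigma_n\Lambda))/d^2$.

O'Donnell and Wright~\cite{OW16} prove that $\Tr(\rho^{\otimes n}\Lambda)\le n\norm\rho+\bigO(\sqrt n)$ for every $\rho$. Averaging~\eqref{eq:unbiased} and multiplying by $d$ now yields
\[
 1+\bigO\Bigl(\frac n{d^2}+\frac{\sqrt n}d\Bigr)\ge\frac85-\bigO(\eps_0).
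\]
For small enough $\eps_0$, this forces $n=\Omega(d^2)$.
\end{proof}

\end{document}
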